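# The Complexity of Affinely Adjustable Robust Inventory Management with Fixed Order Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the affinely adjustable robust formulation of single-item inventory management, the order periods are chosen in advance and the order quantities react to observed demand. Solyalı, Cordeau, and Laporte (2016) could not solve this formulation on 50-period instances and proposed a model with a different objective. We determine the complexity of the formulation itself, assuming no capacities, nonnegative interval demands, and positive linear holding and backlogging costs. It is solvable in polynomial time when the fixed order cost is the same in all periods, even if all other data vary and the initial inventory is arbitrary. With general fixed costs it is NP-hard, even if only one demand is uncertain, but it has a fully polynomial time approximation scheme. The algorithms represent all undominated cost-to-go functions as paths in one network. Their running times are polynomials of high degree.

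*Keywords:* robust optimization; inventory management; lot sizing; affine policies; computational complexity

## 1. Introduction

Robust optimization treats an inventory problem as a game against an adversary who selects demands from a given set. In static models, all orders are fixed at the start of the horizon. Bertsimas and Thiele (2006) gave a conservative formulation of this kind, and Bienstock and Özbay (2008) and Agra et al. (2016) developed exact decomposition methods. Ben-Tal et al. (2004) allowed orders to be affine functions of past demands.

Without fixed order costs, affine policies are well understood. Bertsimas et al. (2010) proved that they are optimal for a single item under interval uncertainty. Iancu et al. (2013) extended this result, with a focus on problems in which first-stage decisions set the constraints and costs of the dynamic problem. Lu and Sturt (2022) showed that optimal affine policies can be chosen sparse. With fixed order costs, these results describe the best policy for a given set of order periods, which we call a *calendar*. They do not give an efficient way to choose the calendar.

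Solyalı et al. (2016) wrote this choice as a mixed integer program, the affinely adjustable robust formulation (AAR). It had the least variable simulated cost among the formulations they compared. However, none of their 50-period instances was solved within two hours, and the average remaining gaps exceeded 74%. They proposed a facility location formulation that is polynomially solvable when the initial inventory is nonpositive. That formulation is not equivalent to AAR, because it prices each order as a fraction of a demand that may still be unknown. For example, with one period, no initial stock, and no ordering costs, its value is zero, whereas every policy has a positive worst-case cost if the demand is uncertain.

In this study, we ask whether the difficulty of AAR belongs to the problem or only to its integer programming model. The shortest path recursions for deterministic lot sizing (Wagner and Whitin 1958, Zangwill 1969) do not answer the question. After low demand, the stock left from one order can exceed the order-up-to levels of many later orders, so the cost of a calendar is not a sum over order cycles. The same obstacle is familiar from the stochastic analogue of AAR, the static-dynamic strategy of Bookbinder and Tan (1988). There it is handled by relaxation, enumeration, heuristics, or approximate integer programs (Tarim et al. 2011, Özen et al. 2012, Rossi et al. 2015). We know of no earlier polynomial algorithm, approximation scheme, or hardness proof for AAR.

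Under the assumptions of §2, we obtain the following results for a horizon of $T$ periods.

- With equal fixed costs, an optimal calendar can be found in $O(T^{12}\log T)$ arithmetic operations. Unit costs and demand intervals may vary over time, and the initial inventory may have either sign. The problem remains polynomial for any constant number of distinct fixed costs.
- With general fixed costs, AAR has a pseudopolynomial algorithm and a fully polynomial time approximation scheme (FPTAS).
- With general fixed costs, AAR is NP-hard, even with one uncertain demand, time-invariant unit costs, and zero initial inventory.

The algorithms rest on a decomposition that takes the place of order cycles. Each breakpoint of a cost-to-go function is determined by its own portion of the calendar, and these portions can be optimized separately.

We define the problem in §2 and review the cost of a fixed calendar in §3. The decomposition is developed in §4, and the complexity results follow in §5. We conclude in §6. The appendix contains a path subroutine and a bound on the size of the numbers.

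## 2. Problem Description: The Affinely Adjustable Robust Formulation

The demand $d_t$ of period $t\in\{1,\dots,T\}$ lies in $[d_t^-,d_t^+]$, where $0\le d_t^-\le d_t^+$. Let $\mathcal D$ be the product of these intervals. Opening period $t$ for ordering costs $f_t\ge0$, and each unit ordered costs $c_t\ge0$. Orders are uncapacitated and arrive immediately, before $d_t$ is observed. An inventory level $x$ at the end of period $t$ costs
$$L_t(x)=\max\{h_tx,\,-p_tx\},\qquad h_t,p_t>0.$$
The initial inventory $I_1$ may have either sign. All data are rational, and $x^+=\max\{x,0\}$. These assumptions hold throughout.

Let $v_t$ indicate an order period. Let $u_t$ be an affine function of $d_1,\dots,d_{t-1}$, and let $z_t$ be an affine function of $d_1,\dots,d_t$. The formulation is

$$
\begin{aligned}
\text{(AAR)}\quad \min\ &\max_{d\in\mathcal D}\ \sum_{t=1}^T\big(f_tv_t+c_tu_t(d)+z_t(d)\big)\\
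\text{s.t. }\ &z_t(d)\ge L_t\Big(I_1+\sum_{k=1}^t(u_k(d)-d_k)\Big), &&1\le t\le T,\ d\in\mathcal D,\\
&0\le u_t(d)\le Mv_t,\quad v_t\in\{0,1\}, &&1\le t\le T,\ d\in\mathcal D.
\end{aligned}
$$

This is model (14) of Solyalı et al. (2016), whose mixed integer form is their (17)–(25). We take $M=\sum_td_t^++(-I_1)^+$, which is their value when $I_1\ge0$.

## 3. The Cost of a Fixed Calendar

### 3.1. Dynamic Programming and Affine Policies

Fix a calendar $S=\{t:v_t=1\}$ and let $f(S)=\sum_{t\in S}f_t$. Starting from $J_{T+1}=0$, define the convex functions

$$
G_t(y)=\max_{d\in[d_t^-,d_t^+]}(L_t+J_{t+1})(y-d),\qquad
J_t(x)=\begin{cases}\min_{y\ge x}\{c_t(y-x)+G_t(y)\},&t\in S,\\ G_t(x),&t\notin S.\end{cases}\tag{1}
$$

We write $J_t^S$ when the calendar must be specified.

We use Theorem 3.1 of Bertsimas et al. (2010). It concerns a scalar system $x_{t+1}=x_t+u_t+w_t$ with interval disturbances, interval bounds on the controls, linear control costs with nonnegative coefficients, and convex coercive state costs. It states that the min-max value over all policies is attained by controls that are affine in past disturbances, together with upper bounds on the state costs that are affine in past and current disturbances.

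**Lemma 1.** *With the calendar fixed to $S$, the optimal value of AAR is $Z(S)=f(S)+J_1^S(I_1)$.*

*Proof.* Apply the cited theorem with control intervals $[0,Mv_t]$. The bound $M$ does not affect the min-max value. Indeed, ordering up to a level above $\sum_{k\ge t}d_k^+$ is never useful, and period $t$ starts with inventory at least $I_1-\sum_{k<t}d_k^+$. □

It therefore suffices to find a best calendar. The affine coefficients then follow from one linear program.

### 3.2. A Normalized Recursion

Let $H_t=\sum_{k\ge t}h_k$, $b_t=h_t+p_t$, and $\gamma_t=c_t+H_t$. Set
$$F_t(x)=J_t(x)-H_tx+\sum_{k\ge t}H_kd_k^- .$$
The difference $J_t-F_t$ does not depend on $S$. By convexity, the maximum in (1) is attained at an endpoint. Substituting $L_t(x)=h_tx+b_t(-x)^+$ gives $F_{T+1}=0$ and
$$F_t=Q_tE_tK_tF_{t+1}\quad(t\in S),\qquad F_t=E_tK_tF_{t+1}\quad(t\notin S),$$
where
$$
\begin{aligned}
K_tF(x)&=F(x)+b_t(-x)^+,\\
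E_tF(y)&=\max_{d\in\{d_t^-,d_t^+\}}\{F(y-d)-H_t(d-d_t^-)\},\\
Q_tF(x)&=\min_{y\ge x}\{\gamma_t(y-x)+F(y)\}.
\end{aligned}
$$

Let $\mathcal C$ be the class of convex functions on $\mathbb R$ that have finitely many linear pieces and are affine on $(-\infty,0]$. Pieces always have positive length. The *steepness* of a piece is the negative of its slope. The *left line* and *right line* of a function are the affine extensions of its first and last pieces. The following properties hold for $F\in\mathcal C$.

**(P1)** All three operators preserve pointwise inequalities and commute with adding a constant.

**(P2)** The function $K_tF$ lies in $\mathcal C$ and agrees with $F$ on $[0,\infty)$. Its left steepness exceeds that of $F$ by $b_t$, and no other steepness is created.

**(P3)** The operator $E_t$ commutes with pointwise maxima and maps each affine function to one with the same slope. Hence it creates no new steepness, and it maps the left and right lines of $F$ to those of $E_tF$. Since demands are nonnegative, $E_tF\in\mathcal C$.

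**(P4)** If the left steepness of $F$ is at most $\gamma_t$, then $Q_tF=F$. Suppose instead that $\gamma_t$ lies strictly between the right and left steepnesses. The smallest minimizer $x_0$ of $\gamma_ty+F(y)$ is then a breakpoint of $F$. The function $Q_tF$ agrees with $F$ on $[x_0,\infty)$ and has steepness $\gamma_t$ on $(-\infty,x_0]$. It therefore lies in $\mathcal C$ and has the same right line and last breakpoint as $F$.

Thus new slopes appear only at the left end of the function, although $E_t$ can delete pieces from its middle.

## 4. A New Network Representation

### 4.1. Segments and Their Profiles

We first encode calendars as paths that run backward in time and record the left steepness of $F_t$. The *calendar network* has nodes $(t,\sigma)$, where $t$ is the layer and $\sigma$ is the steepness of the node. Its source is $(T+1,0)$. Up to two arcs leave a node $(t+1,\sigma)$:

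- an *idle arc* to $(t,\sigma+b_t)$, carrying the operator $E_tK_t$;
- if $\gamma_t<\sigma+b_t$, an *order arc* to $(t,\gamma_t)$, carrying the operator $Q_tE_tK_t$.

We keep only the nodes reachable from the source. Layer $t$ has at most one more node than layer $t+1$, so there are $O(T^2)$ nodes. Every node other than the source has positive steepness.

Call a calendar *reduced* if it is the set of order periods of a path from the source to layer 1. By (P4), every calendar contains a reduced calendar with the same $F_1$. Some optimal calendar is therefore reduced.

A *segment* is a path $\pi$ with at least one arc, say from $(k,\sigma)$ to $(k',\sigma')$, in which every node after the first has steepness greater than $\sigma$. Its *mass* is $m(\pi)=\sigma'-\sigma>0$. A concatenation of segments is a segment, and so is every nonempty path from the source.

For $t\le k'$, let $B_t^\pi$ apply the operators along $\pi$ and then $E_{k'-1},\dots,E_t$. Write $E_{t,k}=E_t\cdots E_{k-1}$, with $E_{k,k}$ the identity, and let $\ell_\sigma(x)=-\sigma x$. Define
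$$\Phi_t^\pi=B_t^\pi\ell_\sigma,\qquad R_t^\pi=\Phi_t^\pi-E_{t,k}\ell_\sigma .$$

We call $R_t^\pi$ the *profile* of $\pi$ at time $t$. By (P2)–(P4), $\Phi_t^\pi$ lies in $\mathcal C$, has left steepness $\sigma'$, and has right line $E_{t,k}\ell_\sigma$. The profile is therefore convex, nonnegative, and nonincreasing, with left steepness $m(\pi)$. It vanishes exactly on a half-line $[r_t(\pi),\infty)$, and we call $r_t(\pi)\ge0$ the *reach* of $\pi$.

Since $E_t0=0$, the path $\pi$ of a reduced calendar satisfies
$$F_1=R_1^\pi.\tag{2}$$

### 4.2. Factorization of a Profile

A profile is computed from an affine terminal function. The next lemma describes what happens with a general terminal function.

**Lemma 2.** *Let $\pi$ be a segment from $(k,\sigma)$ that ends in a layer $k'\ge t$. Let $F\in\mathcal C$ have a left line $\ell$ of steepness $\sigma$.*

*(a) If $E_{t,k}F$ and $E_{t,k}\ell$ agree at $r_t(\pi)$, then $B_t^\pi F=E_{t,k}F+R_t^\pi$.*

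*(b) Otherwise, $B_t^\pi F$ has no piece of steepness $\sigma$.*

*Proof.* We apply the elementary operators of $B_t^\pi$ one at a time and follow four functions. The functions $U$ and $A$ start as $F$ and $\ell$ and receive every operator. The functions $C$ and $\lambda$ start as $F$ and $\ell$ and receive only the $E$ operators. At all times, $\lambda$ is the right line of $A$ and the left line of $C$. Let
$$X=\{x:A(x)=C(x)=\lambda(x)\}.$$

The first operator is $K_{k-1}$. After it, $U=\max\{A,C\}$ and $0\in X$. From then on, $A$ equals $\lambda$ exactly from its last breakpoint onward, and this breakpoint is nonnegative. We make two observations about the remaining steps.

*First, only an $E$ step can change $X$, and an empty $X$ stays empty.* By (P2) and (P4), the $K$ and $Q$ steps preserve the last breakpoint of $A$, so they preserve $X$. For an $E$ step, choose a demand $d$ that attains the maximum in $E\lambda$. The same $d$ works at every argument. Every function $G\ge\lambda$ then satisfies
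$$EG(y)-E\lambda(y)\ge G(y-d)-\lambda(y-d)\ge0 .$$
Hence, if $y$ belongs to the new set $X$, then $y-d$ belongs to the old one.

*Second, if $X\neq\emptyset$ and $U=\max\{A,C\}$ before a step, then $U=\max\{A,C\}$ after it.* For an $E$ step this is (P3). For the other steps, take $x_0\in X$, so that $x_0\ge0$. Then
$$U=A,\ \ C=\lambda\ \text{ on }(-\infty,x_0],\qquad U=C,\ \ A=\lambda\ \text{ on }[x_0,\infty).\tag{3}$$
A $K$ step clearly preserves (3). In a step $Q_j$, both $U$ and $A$ have steepness at most $\sigma<\gamma_j$ on $[x_0,\infty)$, so neither changes there. For $x\le x_0$, both minimizations can be restricted to $y\in[x,x_0]$, where $U=A$. Thus (3) is again preserved. Since $A,C\ge\lambda$, it implies $U=\max\{A,C\}$.

At the end, $A=\lambda+R_t^\pi$ by (P1). The function $C-\lambda$ is nonnegative and nondecreasing, so the final set $X$ is nonempty exactly in case (a). In that case $X$ was nonempty throughout, and (3) gives $U=C+A-\lambda$, as claimed.

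In case (b), consider the step at which $X$ becomes empty. Just after it, $U=\max\{A,C\}>\lambda$ everywhere. Among the lines that extend pieces of $A$ or $C$, only $\lambda$ has steepness $\sigma$. Hence $U$ has no piece of this steepness. Because $\pi$ is a segment, later steps create only steepnesses greater than $\sigma$. □

We can now associate a segment with each breakpoint of a profile.

**Lemma 3.** *Let $\pi$ be a segment from $(k,\sigma)$ to $(k',\sigma')$, and let $t\le k'$.*

*(a) Suppose that $\pi=\pi_1\cdots\pi_s$ is a concatenation of segments, that $Y_1\ge\dots\ge Y_s$, and that $Y_q\ge r_t(\pi_q)$ for all $q$. Then*
$$R_t^\pi(x)\le\sum_{q=1}^s m(\pi_q)(Y_q-x)^+\qquad\text{for all }x.\tag{4}$$

*(b) There is a factorization of $\pi$ into segments with $r_t(\pi_1)>\dots>r_t(\pi_s)$ for which (4) holds with equality when $Y_q=r_t(\pi_q)$ for all $q$.*

*Proof.* (a) We use induction on $s$. For $s=1$, the profile vanishes on $[Y_1,\infty)$ and has steepness at most $m(\pi)$, which gives (4).

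For $s>1$, let $\pi'=\pi_1\cdots\pi_{s-1}$ end at $(j,\tau)$. By induction,
$$\Phi_t^{\pi'}(x)\le\Psi(x):=E_{t,k}\ell_\sigma(x)+\sum_{q<s}m(\pi_q)(Y_q-x)^+ .$$
The left line $\lambda$ of $\Psi$ has steepness $\tau$ and agrees with $\Psi$ on $(-\infty,Y_{s-1}]$. Let $\ell$ be the affine function with $E_{t,j}\ell=\lambda$.

The left line of $\Phi_t^{\pi'}$ is parallel to $\lambda$ and lies on or below it. By (P1) and (P3), the left line of $\Phi_j^{\pi'}$ lies on or below $\ell$. Hence $F=\max\{\Phi_j^{\pi'},\ell\}$ belongs to $\mathcal C$ and has left line $\ell$. Moreover,
$$\lambda\le E_{t,j}F=\max\{\Phi_t^{\pi'},\lambda\}\le\Psi .$$
Equality holds throughout at $r_t(\pi_s)$, because $r_t(\pi_s)\le Y_s\le Y_{s-1}$. Property (P1), Lemma 2(a), and the case $s=1$ now give
$$\Phi_t^\pi=B_t^{\pi_s}\Phi_j^{\pi'}\le B_t^{\pi_s}F=E_{t,j}F+R_t^{\pi_s}\le\Psi+m(\pi_s)(Y_s-\cdot)^+ .$$
Subtracting $E_{t,k}\ell_\sigma$ yields (4).

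(b) We use induction on the number of arcs. If $\Phi_t^\pi$ has only one breakpoint, take $s=1$. Otherwise, it has a piece of steepness $\tau$ with $\sigma<\tau<\sigma'$.

Consider the last node of $\pi$ whose steepness is at most $\tau$. The operators of an arc create only steepnesses at least as large as that of its head. All steepnesses created after this node therefore exceed $\tau$, so $\tau$ was already present at the node. The steepness of a node is the largest one present there. Hence the node has the form $(j,\tau)$, and it splits $\pi$ into two segments $\pi'$ and $\pi''$.

Apply Lemma 2 to $\pi''$ and $F=\Phi_j^{\pi'}$. Case (b) of that lemma is excluded, so
$$R_t^\pi=R_t^{\pi'}+R_t^{\pi''},$$
and $R_t^{\pi'}$ is affine up to $r_t(\pi'')$. The piece of $\Phi_t^\pi$ with steepness $\tau$ runs from $r_t(\pi'')$ to the first breakpoint of $R_t^{\pi'}$. It has positive length, so every breakpoint of $R_t^{\pi'}$ exceeds every breakpoint of $R_t^{\pi''}$. Concatenating the factorizations of $\pi'$ and $\pi''$ completes the proof. □

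### 4.3. Reach Networks

Lemma 3 suggests that, among segments with the same ends and the same fixed cost, we need only one with minimum reach. To account for fixed costs, give each period a nonnegative integer *weight* $n_t$, and fix an integer bound $N\ge1$. The weight of a segment or calendar is the total weight of its order periods.

The *reach network* $\mathcal N_t$ has the nodes of layers $t,\dots,T+1$. For each pair of nodes $a,a'$ and each $n\le N$, it has one arc $e$ from $a$ to $a'$ of weight $n$, provided some segment with these ends has weight $n$. The arc stores such a segment $\pi_e$ with minimum reach at time $t$. Its mass is $m_e=m(\pi_e)$ and its *label* is $Y_e=r_t(\pi_e)$.

A path $P$ in $\mathcal N_t$ is *monotone* if its labels are nonincreasing. Let $\pi_P$ be the concatenation of its stored segments, and let
$$R_P(x)=\sum_{e\in P}m_e(Y_e-x)^+ .$$

**Theorem 1.** *(a) Every nonempty monotone path $P$ in $\mathcal N_t$ satisfies $R_t^{\pi_P}\le R_P$.*

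*(b) Let $\pi$ be a segment of weight at most $N$ that ends in a layer $k'\ge t$. Then $\mathcal N_t$ contains a monotone path $P$ with the same ends and weight such that $R_P\le R_t^\pi$.*

*Proof.* Part (a) is Lemma 3(a).

For (b), consider the finitely many segments that have the ends and weight of $\pi$ and a profile at most $R_t^\pi$. Choose one, $\pi^*$, whose profile is minimal in the pointwise order. Factorize it as $\pi_1\cdots\pi_s$ by Lemma 3(b), with reaches $r_1>\dots>r_s$. Let $e_q$ be the arc with the ends and weight of $\pi_q$, so that $Y_{e_q}\le r_q$.

Suppose that $Y_{e_q}<r_q$ for some $q$. Set $Y=\max\{Y_{e_q},r_{q+1}\}$, omitting the second term if $q=s$. Then $Y<r_q$. Replace $\pi_q$ by $\pi_{e_q}$ and apply Lemma 3(a) with the numbers $r_1,\dots,r_{q-1},Y,r_{q+1},\dots,r_s$. The new profile is at most $R_t^{\pi^*}$ and is strictly smaller at $x=Y$, a contradiction.

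Hence $P=e_1\cdots e_s$ is monotone, and $R_P=R_t^{\pi^*}\le R_t^\pi$. □

Thus any objective that is nondecreasing in the profile has the same minimum over segments as over monotone paths with the same ends and weight. An optimal path $P$ yields an optimal segment $\pi_P$.

## 5. Complexity Results

### 5.1. Exact and Approximate Algorithms

The network $\mathcal N_{T+1}$ has no arcs. We now construct $\mathcal N_t$ from $\mathcal N_{t+1}$.

Fix a starting node $a$ of steepness $\sigma$, and put $\delta=(H_t-\sigma)(d_t^+-d_t^-)$. For a nonzero $R\in\mathcal C$ whose right line is zero,
$$E_t(\ell_\sigma+R)(y)-E_t\ell_\sigma(y)=\max\{R(y-d_t^-),\,R(y-d_t^+)-\delta\}-(-\delta)^+ .$$
If $\delta<0$, the right-hand side equals $R(y-d_t^+)$, because $R$ is nonincreasing. For either sign of $\delta$, the last breakpoint of $E_t(\ell_\sigma+R)$ is therefore
$$\theta(R)=\min\{y:\ R(y-d_t^-)=0,\ \ R(y-d_t^+)\le\delta^+\}.\tag{5}$$
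This quantity is nondecreasing in $R$. There are two kinds of segments that start at $a$.

*Segments that end in a layer greater than $t$.* Here $r_t(\pi)=\theta(R_{t+1}^\pi)$. By Theorem 1, the new label and stored segment are found by minimizing $\theta(R_P)$ over the monotone paths of $\mathcal N_{t+1}$ with the required ends and weight.

*Segments that end in layer $t$.* Such a segment consists of a path $\pi^-$, which is a segment or is empty, followed by an arc $(a'',a')$ whose head has steepness greater than $\sigma$. By (P4),
$$r_t(\pi)=\theta\big(R_{t+1}^{\pi^-}+b_t(-\,\cdot)^+\big),$$
where the empty path has profile zero. For each choice of the last arc, attach to $a''$ an auxiliary arc of mass $b_t$, label 0, and weight 0. Its head is a new node whose steepness exceeds that of $a''$ by $b_t$. All labels are nonnegative, so this arc can follow any monotone path to $a''$. We obtain the same minimization problem as before, with the new node as destination and the required weight reduced by that of $(a'',a')$. We then keep the best choice of the last arc.

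The following lemma is proved in the appendix.

**Lemma 4.** *Each of these minimization problems can be solved, or shown to be infeasible, in $O(T^4N^2\log(TN))$ arithmetic operations.*

There are $O(T^4N)$ such problems for each $t$. Once $\mathcal N_1$ is known, (2) and Theorem 1 reduce the minimization of $J_1^S(I_1)$ to finding shortest monotone paths from the source to layer 1, with arc lengths $m_e(Y_e-I_1)^+$. One scan of the arcs, as described in the appendix, does this for all weights. The appendix also shows that all numbers have polynomial length. We have proved the following result.

**Theorem 2.** *For any nonnegative integer weights and any $N\ge1$, one can find, for every attainable weight $n\le N$, a reduced calendar that minimizes $J_1^S(I_1)$ among the reduced calendars of weight $n$. This takes $O(T^9N^3\log(TN))$ arithmetic operations on numbers of polynomial length.*

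Suitable weights now give our main algorithmic result.

**Theorem 3.** *Under the assumptions of §2, the following statements hold.*

*(a) If all fixed costs are equal, an optimal calendar for AAR can be found in $O(T^{12}\log T)$ operations. If the fixed costs take a constant number of distinct values, AAR is solvable in polynomial time.*

*(b) If the fixed costs are integers, AAR is solvable in time polynomial in the input length and $\sum_tf_t$.*

*(c) For arbitrary fixed costs and $0<\varepsilon\le1$, a calendar of cost at most $1+\varepsilon$ times the optimum can be found in $O(T^{13}\varepsilon^{-3}\log^2(T/\varepsilon))$ operations.*

*Proof.* In each case, we evaluate $Z$ on all calendars returned by Theorem 2 and keep the best. Let $S^*$ be an optimal reduced calendar. If its weight is at most $N$, some returned calendar $S$ has the same weight and satisfies $J_1^S(I_1)\le J_1^{S^*}(I_1)$. It remains to compare fixed costs.

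(a) For equal fixed costs, take $n_t=1$ and $N=T$. For $j$ distinct values, give weight $(T+1)^{i-1}$ to the periods with the $i$th value, and take $N=(T+1)^j$. In both cases, the weight determines $f(S)$.

(b) Take $n_t=f_t$ and $N=1+\sum_tf_t$.

(c) One run with $N=1$, giving weight 0 to free periods and weight 1 to the others, covers the case $f(S^*)=0$. Otherwise, one of the $O(T\log T)$ numbers $\varphi=2^if_t$, with $f_t>0$ and $0\le i\le\log_2T$, satisfies $\varphi\le f(S^*)\le2\varphi$. For each candidate $\varphi$, we scale as in Ibarra and Kim (1975):
$$\mu=\varepsilon\varphi/T,\qquad n_t=\lfloor f_t/\mu\rfloor,\qquad N=\lceil2T/\varepsilon\rceil .$$
For the correct candidate, $S^*$ has weight at most $N$, and
$$f(S)\le f(S^*)+\mu T\le(1+\varepsilon)f(S^*).\qquad\square$$

### 5.2. Hardness for General Fixed Costs

The approximation in Theorem 3(c) cannot be removed unless P = NP. Our reduction follows the familiar idea of balancing two scenarios (see Kouvelis and Yu 1997). Here the scenarios are the two ends of a single demand interval.

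**Theorem 4.** *AAR is NP-hard, even if $I_1=0$, only $d_1$ is uncertain, and $c_t$, $h_t$, and $p_t$ are time-invariant with $p_t>c_t$.*

*Proof.* An instance of PARTITION (Garey and Johnson 1979) consists of positive integers $g_1,\dots,g_s$ with sum $2\beta$. It asks for a subset with sum $\beta$. Set
$$T=2s+1,\quad D=4\beta,\quad W=\sum_{q=1}^s4qg_q,\quad c=\frac{W-2\beta}{D},\quad h=1,\quad p=4T .$$
Since $2D\le W\le2sD$, we have $0<c<T$. The periods are as follows.

| Period | Fixed cost | Demand |
|---|---|---|
| $1$ | $0$ | $[0,D]$ |
| $2q$, for $1\le q\le s$ | $0$ | $0$ |
| $2q+1$, for $1\le q\le s$ | $g_q$ | $2g_q$ |

We may assume that $S$ contains all free periods. Write $f(S)=\beta+e$ and $Z_0=2cD+3\beta$. We show that $Z(S)\le Z_0$ if and only if $e=0$.

From period 2 onward the problem is deterministic, with total demand $D$. Starting without stock, each unit demanded in period $2q+1$ costs $c$ if that period is in $S$, and $c+1$ otherwise. Hence
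$$J_2(0)=cD+2\beta-2e .$$
We also have $J_2(x)\ge J_2(0)-cx$ for all $x$. For $x\ge0$, this holds because $x$ units can be bought in period 2. For $x<0$, it holds with equality because it is optimal to clear the backlog at once.

Let $y\ge0$ be the first order, and put $\eta=(D-y)^+$. If $d_1=D$, the cost excluding fixed costs is at least
$$cy+p\eta+J_2(y-D)\ge2cD+2\beta-2e+4T\eta .$$
If $d_1=0$, a single order of $D$ units incurs holding cost $W$. With first order $y$, every inventory level is at least the corresponding level of that plan minus $\eta$. The cost excluding fixed costs is therefore at least
$$c(D-\eta)+W-T\eta\ge2cD+2\beta-2T\eta .$$
It follows that
$$Z(S)\ge Z_0+e+\min_{\eta\ge0}\max\{-2e+4T\eta,\ -2T\eta\}.$$

If $e<0$, the first term of the maximum gives $Z(S)\ge Z_0-e>Z_0$. If $e>0$, averaging the two terms with weights $1/3$ and $2/3$ gives $Z(S)\ge Z_0+e/3>Z_0$. If $e=0$, the order $y=D$ has total cost $Z_0$ at both ends of the demand interval, and convexity gives $Z(S)\le Z_0$. □

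### 5.3. A Benchmark Instance

The networks of §4 are needed because order cycles can interact. When they do not, a much cheaper certificate is available from a relaxation used in stochastic lot sizing (see Tarim et al. 2011). We illustrate it on an instance for which Solyalı et al. (2016) could not solve AAR:
$$T=50,\quad I_1=0,\quad f=1000,\quad c=1,\quad h=4,\quad p=9,\quad d_t\in[80,120].$$

Allow negative orders, refunded at the unit cost. The total quantity bought equals the demand before the last order plus the last order-up-to level, so the relaxed cost separates over cycles. A cycle of $n$ periods costs
$$1000+\min_y\max_d\Big\{\sum_{j=1}^nd_j+\sum_{j=1}^nL(y-d_1-\dots-d_j)\Big\},$$
with $\sum_jd_j$ replaced by $y$ in the final cycle. Let $\omega=12180/13$. In the table below, the exact values come from the four extreme demand pairs. The lower bounds come from the constant demand sequences 80 and 120.

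| Block of $n$ periods | Cost | Cost minus $n\omega$ |
|---|---|---|
| Nonfinal cycle, $n=2$ | $24360/13$, at $y=2720/13$ | $0$ |
| Final cycle, $n=2$ | $24280/13$, at $y=2640/13$ | $-80/13$ |
| Final cycle, $n=3$ | $\ge2800$ | $>-11$ |
| Nonfinal cycle, $n=3$ | $>2864$ | $>53$ |
| Any cycle, $n=1$ | $\ge1000$ | $>63$ |
| Any cycle, $n\ge4$ | $\ge3880+1560(n-4)$ | $>132$ |
| Initial block without orders, $n\ge1$ | $\ge1080n$ | $>143$ |

Since 50 is even, a final cycle of three periods requires another block of odd length. Ordering in periods $1,3,\dots,49$ is therefore optimal for the relaxation, at cost $50\omega-80/13=46{,}840$. At most $2720/13-160<50$ units remain after any cycle, so no order is negative. The optimal value of AAR on this instance is thus $46{,}840$.

## 6. Conclusions

For an uncapacitated single item with nonnegative interval demands and positive linear holding and backlogging costs, the affinely adjustable robust formulation is weakly NP-hard and has an FPTAS. It is polynomially solvable when the fixed costs are equal, as they are in all test instances of Solyalı et al. (2016). Polynomial solvability in that case requires no change of objective and no restriction on the initial inventory.

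The degrees of our running times are too high for direct use, and we have not tested the algorithms computationally. Faster constructions of the reach networks would be valuable. Our proofs rely on new slopes appearing only at the left end of the cost-to-go function. They do not cover order capacities, negative demands, general convex inventory costs, or budgets of uncertainty.

## Appendix

**Shortest monotone paths.** The networks considered have $\nu=O(T^4N)$ arcs. Sort the arcs by nonincreasing label, breaking ties by nonincreasing layer of the tail. A path is monotone exactly when its arcs appear in this order. Keep one distance for each pair of a node and a weight, and relax the arcs once in sorted order. For any arc lengths and any subset of the arcs, this *scan* finds shortest monotone paths from a given node to all pairs in $O(\nu N)$ operations. A reverse scan does the same for paths into a given node.

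**Proof of Lemma 4.** We consider monotone paths of weight $n$ from a node $a$ of steepness $\sigma$ to a node $a'\neq a$. One scan detects whether any exists. Call $y$ *feasible* if one of them satisfies $\theta(R_P)\le y$. By (5), this means that the path uses only arcs with $Y_e+d_t^-\le y$ and that
$$\sum_{e\in P}m_e(Y_e+d_t^+-y)^+\le\delta^+ .\tag{6}$$
Feasibility can therefore be tested by one scan.

Call the numbers $Y_e+d_t^-$ and $Y_e+d_t^+$ *critical*. The largest critical number is feasible, and no number below the smallest one is feasible. Binary search finds the smallest feasible critical number $y''$ in $O(\log\nu)$ scans. If $y''$ is the smallest critical number, it is the optimum. Otherwise, the optimum lies in $(y',y'']$, where $y'$ is the preceding critical number.

For $y\in(y',y'')$, the usable arcs are those with $Y_e+d_t^-\le y'$. Call a usable arc *high* if $Y_e+d_t^+\ge y''$, and *low* otherwise. Low arcs contribute nothing to (6), and on a monotone path they follow all high arcs. Every usable path with the required ends and weight contains a high arc, since otherwise $y'$ would be feasible.

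Suppose that the high part of a path ends at a node $w$ of steepness $\sigma_w$. Its masses sum to $\sigma_w-\sigma>0$, so (6) becomes
$$\sum_{e\text{ high}}m_eY_e+(\sigma_w-\sigma)(d_t^+-y)\le\delta^+ .$$
One scan computes the minimum $\Delta(w,i)$ of $\sum m_eY_e$ over monotone paths of high arcs from $a$ to $w$ with weight $i$. One reverse scan identifies the pairs $(w,i)$, with $w\ne a$, from which a possibly empty monotone path of low arcs and weight $n-i$ leads to $a'$. Any two such paths join to form a monotone path.

Hence $y\in(y',y'')$ is feasible exactly when
$$y\ge y^\circ:=d_t^++\min_{(w,i)}\frac{\Delta(w,i)-\delta^+}{\sigma_w-\sigma},$$
where the minimum is over the identified pairs and an empty minimum is $+\infty$. The optimum is $\min\{y^\circ,y''\}$, and the scans provide a path that attains it. The total work is $O(\nu N\log\nu)$. □

**Size of the numbers.** Change the units of cost and quantity so that all $c_t,h_t,p_t,d_t^\pm$ are integers. Let $\Sigma=\sum_tb_t$. In the computation of any $\Phi_t^\pi$, every steepness is an integer in $[0,\Sigma]$, and the intercepts change as follows.

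- A $K$ step creates a line with an existing intercept.
- An $E$ step adds an integer to each intercept.
- A $Q$ step creates a line whose intercept is a convex combination of two existing intercepts. The two coefficients have a common denominator at most $\Sigma$.

The intercepts of $\Phi_t^\pi$ thus have a common denominator at most $\Sigma^T$. Every label is a breakpoint of such a function, so its denominator is at most $\Sigma^{T+1}$. By (5), it lies in $[0,\sum_td_t^+]$. The scans only form sums of at most $T+1$ terms built from labels and input data, and divide them by integers at most $\Sigma$. All numbers therefore have polynomial length.
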